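# A Screening Hyperbox Algorithm with Finite-Sample Guarantees for High-Dimensional Discrete Optimization via Simulation Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive hyperbox algorithm of Xu, Nelson, and Hong converges with probability 1 to the set of local minima, but their theorem does not bound the simulation effort. We propose a screening hyperbox algorithm (SHA) that has the same convergence property under the same assumption, and we bound its effort.

Suppose that the feasible region is a hyperbox, replications are independent and sub-Gaussian, and the objective is a sum of terms that each involve at most $q$ of the $D$ variables. With high probability, SHA then finds a solution that no neighbor improves by more than $\delta$ within $\tilde O((1+\Delta/\delta)(1+q^2v/\delta^2))$ replications. Here $\Delta$ is the initial optimality gap, and $v$ accounts for the noise and the local variation of the objective. SHA needs to know none of $q,v,\Delta,\delta$. For outputs in $[0,1]$ the bound is $\tilde O(q^2/\delta^3)$, which is polylogarithmic in $D$, whereas neighbor-by-neighbor search pays a factor $D$.

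We prove a worst-case lower bound that matches ours up to logarithmic factors when $\delta$ is small, $q$ lies between a multiple of $\log(1/\delta)$ and a power of $1/\delta$, and $D\ge q^2\Delta/\delta$.

*Key words:* optimization via simulation; local convergence; factor screening; sample complexity

## 1. Introduction

In *discrete optimization via simulation* (DOvS), one chooses integer decision variables to minimize an expected cost that can be observed only by running a stochastic simulation. With many variables it is out of the question to simulate every solution, and a local minimum is the usual target. Fan et al. (2024) survey the area.

Locally convergent random search is a standard approach. It includes COMPASS (Hong and Nelson 2006), the framework of Hong and Nelson (2007), and the adaptive hyperbox algorithm (AHA) of Xu et al. (2011), which was designed for high dimension. The main theorem of Xu et al. (2011) says that AHA converges with probability 1 (w.p.1) to the set of local minima. It does not say how the effort depends on the dimension $D$. Hong et al. (2010) observed that uniform sampling deteriorates as $D$ grows and proposed sampling along coordinates.

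Quantitative guarantees are available for methods that examine the neighbors of a solution individually. R-SPLINE (Wang et al. 2013) has an exponentially decaying error probability. Probabilistic hill climbing (Greiner 1996) returns an approximate local optimum with prescribed confidence, and Nguyen et al. (2019) analyze descent by best-arm identification. With noise level $\sigma$ and tolerance $\delta$, examining each neighbor costs about $D\sigma^2/\delta^2$ replications per move. From an initial optimality gap $\Delta$, this leads to a total of $\tilde O(D\sigma^2\Delta/\delta^3)$.

Other work exploits structure in the objective. Zhang et al. (2023) obtain global guarantees, polynomial in $D$, under discrete convexity. Avci (2023) uses an additive prior for Bayesian optimization. We assume no convexity and use only a bound $q$ on the order of the interactions among variables. The interacting groups may overlap and are unknown. For such objectives we know of no earlier local convergence bound that avoids the factor $D$.

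We propose a *screening hyperbox algorithm* (SHA), in which each replication taken in a small hyperbox carries information about a large set of neighbors at once. Our results are as follows.

- SHA converges w.p.1 to the local minima of every finite problem with strongly consistent sample means (Theorem 1(a)). This is the guarantee known for AHA.
- On a hyperbox, with independent sub-Gaussian replications, SHA also obeys a finite-sample bound in which $q^2v$ replaces $D\sigma^2$ (Theorem 1(b)). The quantity $v$ is $\sigma^2$ plus a measure of the local variation of the objective. If $v$ and $\Delta$ are bounded, the dimension enters only through logarithms. SHA adapts to the unknown $q$.
- The rate $q^2\sigma^2\Delta/\delta^3$ is optimal up to logarithmic factors for small $\delta$, large $D$, and an intermediate range of $q$ (Theorem 2(b)). For testing local optimality with small $\delta$ and error probability at most $1/(4D)$, the factor $q^2$ is optimal up to a constant for every $2\le q\le\sqrt D$ (Proposition 1 and Theorem 2(a)).

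A new algorithm is needed, because AHA can take exponentially long when $q=1$ (§3.2).

Several ingredients are borrowed. Perturbing all variables together is the idea behind simultaneous perturbation (Spall 1992) and is related to factor screening (Bettonvil and Kleijnen 1997). Cortez et al. (2022) extrapolate in the probability of a Bernoulli design to estimate a total treatment effect under low-order interactions; their variance bound is exponential in the order. Our weights are those of the interpolation formula of Riesz (1914), and Chebyshev designs for extrapolation go back to Hoel and Levine (1964). Eskenazis and Ivanisvili (2022) learn bounded low-degree functions from $O(\log D)$ samples. Their guarantee is in mean square and exponential in the degree, and it does not control differences at a given solution.

We review the problem in §2. In §3 we present SHA, state its guarantees, and compare it with AHA. We give lower bounds in §4 and conclude in §5. The two longest proofs are in the appendices.

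## 2. Background

Let $\Theta\subset\mathbb Z^D$ be finite, and let $G(\mathbf x)$ be the simulation output at $\mathbf x\in\Theta$. We minimize $g(\mathbf x)=\mathrm E[G(\mathbf x)]$ from a starting solution $\mathbf x_0$. The neighborhood of $\mathbf x$ is $\mathcal N(\mathbf x)=\{\mathbf x\pm\mathbf e_d:1\le d\le D\}\cap\Theta$, where $\mathbf e_d$ is the $d$th unit vector. Put

$$\Gamma(\mathbf x)=\max_{\mathbf y\in\mathcal N(\mathbf x)\cup\{\mathbf x\}}\{g(\mathbf x)-g(\mathbf y)\},\qquad \Delta=g(\mathbf x_0)-\min_\Theta g .$$

**Definition.** A solution is a *$\delta$-local minimum* if $\Gamma(\mathbf x)\le\delta$. The set of *local minima* is $\mathcal M=\{\mathbf x:\Gamma(\mathbf x)=0\}$.

Each solution has a sequence of observations $G_1(\mathbf x),G_2(\mathbf x),\dots$, generated on demand and stored. We write $\bar G_n(\mathbf x)$ for the mean of the first $n$.

**Assumption 1.** For every $\mathbf x\in\Theta$, $\bar G_n(\mathbf x)\to g(\mathbf x)$ w.p.1.

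At each iteration, AHA bounds every coordinate by the closest visited values strictly below and strictly above that of the current best solution. A side with no such value is left unbounded. It samples uniformly from the feasible points of the resulting closed hyperbox and keeps the solution with the smallest sample mean. Propositions 1 and 2 of Xu et al. (2011) show that, under Assumption 1 and with sample sizes that grow without bound, its solutions $\hat{\mathbf x}_k^*$ satisfy

$$\Pr\{\hat{\mathbf x}^*_k\notin\mathcal M\text{ infinitely often}\}=0. \tag{1}$$

Assumption 1 allows sample means to converge arbitrarily slowly, so a finite-sample bound requires more.

**Assumption 2.** All replications are independent of each other and of the algorithm's random numbers. Those at $\mathbf x$ are distributed as $G(\mathbf x)$, and $\mathrm E\exp\{t(G(\mathbf x)-g(\mathbf x))\}\le\exp(t^2\sigma^2/2)$ for all real $t$.

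For a sign $s\in\{-1,1\}$, let $\mathcal A(\mathbf x,s)=\{d:\mathbf x+s\mathbf e_d\in\Theta\}$. We regard vectors in $\{0,1\}^{\mathcal A(\mathbf x,s)}$ as zero in all other coordinates.

**Assumption 3.** The region $\Theta$ is a product of integer intervals. For an integer $1\le q\le D$ and all $\mathbf x$ and $s$, the function $\xi\mapsto g(\mathbf x+s\xi)$ on $\{0,1\}^{\mathcal A(\mathbf x,s)}$ is a polynomial of degree at most $q$.

On a hyperbox, Assumption 3 holds whenever $g$ is a sum of arbitrary functions of at most $q$ variables each. In particular, it always holds with $q=D$. The objective functions (10) and (13) of Xu et al. (2011) have $q=1$, and their (11) has $q=2$.

Let $B$ be the largest value of $|g(\mathbf y)-g(\mathbf y')|$ over feasible pairs with $\|\mathbf y-\mathbf y'\|_\infty\le1$. Let $L_d$ be the largest such value over pairs with $\mathbf y'=\mathbf y+\mathbf e_d$, or zero if there are none. Define

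$$v=\sigma^2+\min\Big\{B^2,\ \sum_{d=1}^D L_d^2\Big\}.$$

If outputs lie in $[0,1]$, we may take $\sigma=1/2$, and then $v\le5/4$ and $\Delta\le1$ in every dimension. Throughout, effort means the number of replications, and $\tilde O$ hides logarithmic factors, including those in $D$.

## 3. Screening Hyperbox

We describe SHA and state its guarantees in §3.1. In §3.2 we show that neither AHA nor neighbor-by-neighbor testing has these guarantees.

### 3.1. The Screening Hyperbox Algorithm

Suppose that each coordinate of $\mathbf x$ is moved by one step with probability $p$. The average effect of coordinate $d$ is a polynomial in $p$, and its value at $p=0$ is the difference between a neighbor and $\mathbf x$. We estimate this value by extrapolation, using the same replications for all $d$.

For an integer $r\ge1$ and $j=1,\dots,r$, put

$$\theta_j=\frac{(2j-1)\pi}{2r},\qquad p_j=\sin^2\frac{\theta_j}2,\qquad \omega_j=\frac1{2r^2p_j}.$$

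Lemma 1 shows that the $\omega_j$ sum to one.

**Algorithm 1** (One screening draw at $\mathbf x$, with sign $s$ and order $r$)

*Step 1.* Choose $j$ with probability $\omega_j$. Draw independent vectors $\xi,\xi'\in\{0,1\}^{\mathcal A(\mathbf x,s)}$ with independent Bernoulli$(p_j)$ entries.

*Step 2.* If $\mathbf x+s\xi$ and $\mathbf x+s\xi'$ are both feasible, take a new replication at each, and call the outputs $Y$ and $Y'$. Otherwise set $Y=Y'=0$. These replications are separate from the stored sequences.

*Step 3.* For every $d\in\mathcal A(\mathbf x,s)$, return

$$Z_d=(-1)^{j-1}\,r\,\frac{(\xi_d-\xi_d')(Y-Y')}{\sqrt{p_j(1-p_j)}} .$$

**Lemma 1.** *We have $\sum_j\omega_j=1$. Under Assumptions 2 and 3, if $r\ge q$, then*

$$\mathrm E[Z_d]=g(\mathbf x+s\mathbf e_d)-g(\mathbf x),\qquad \mathrm E[Z_d^2]\le4r^2v .$$

*Proof.* The numbers $c_j=\cos\theta_j=1-2p_j$ are the zeros of the Chebyshev polynomial $T_r$. Hence $\sum_j(1-c_j)^{-1}=T_r'(1)/T_r(1)=r^2$, which gives the first claim.

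We also have $T_r'(c_j)=(-1)^{j-1}r/\sin\theta_j$. By Lagrange interpolation, every polynomial $h$ of degree less than $r$ satisfies

$$h(0)=\sum_{j=1}^r\lambda_jh(p_j),\qquad \lambda_j=\frac1{(1-c_j)T_r'(c_j)}=(-1)^{j-1}2r\omega_j\sqrt{p_j(1-p_j)} . \tag{2}$$

Write $f(\xi)=g(\mathbf x+s\xi)$. All these points are feasible because $\Theta$ is a hyperbox. For $\xi$ with independent Bernoulli$(p)$ entries, let $h_d(p)$ be the expected change in $f$ when $\xi_d$ is switched from 0 to 1. Expanding $f$ in multilinear monomials shows that $h_d$ is a polynomial of degree at most $q-1$. Moreover, $h_d(0)=f(\mathbf e_d)-f(\mathbf 0)$.

Given $j$, the variable $Z_d$ vanishes unless $(\xi_d,\xi_d')$ equals $(1,0)$ or $(0,1)$. Each case has probability $p_j(1-p_j)$, and in each the conditional mean of $(\xi_d-\xi'_d)(Y-Y')$ is $h_d(p_j)$. Therefore

$$\mathrm E[Z_d\mid j]=(-1)^{j-1}2r\sqrt{p_j(1-p_j)}\,h_d(p_j).$$

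Averaging over $j$ and using (2) gives the stated mean.

The same two cases give

$$\mathrm E[Z_d^2\mid j]=2r^2\,\mathrm E[(Y-Y')^2\mid j,\ \xi_d=1,\ \xi'_d=0].$$

Noise contributes at most $2\sigma^2$ to the last expectation. The remainder is the conditional mean of $(f(\xi)-f(\xi'))^2$, which is at most $B^2$.

It is also at most $\sum_iL_i^2$. Indeed, under the conditioning, $f(\xi)$ and $f(\xi')$ are independent and their means differ by at most $L_d$. Each has variance at most $\frac14\sum_{i\ne d}L_i^2$, by the Efron–Stein inequality. Thus $\mathrm E[Z_d^2\mid j]\le4r^2v$. □

The *screening estimate with parameters $(r,b,m)$* of $g(\mathbf x+s\mathbf e_d)-g(\mathbf x)$ is the median of $m$ averages, each over $b$ independent draws of $Z_d$. This is the median-of-means device (Nemirovsky and Yudin 1983). The estimates for all neighbors together cost at most $4mb$ replications.

Under the hypotheses of Lemma 1, Chebyshev's inequality shows that each average errs by more than $4r\sqrt{v/b}$ with probability at most $1/4$. The median errs by that much only if at least half of the averages do. Hoeffding's inequality therefore gives, for each neighbor,

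$$\Pr\big\{|\text{error of the screening estimate}|>4r\sqrt{v/b}\big\}\le\exp(-m/8). \tag{3}$$

Since $q$ is unknown, SHA tries several orders. Each order only nominates a neighbor, and the nominees are then compared directly. An order that is too low therefore does no harm.

**Algorithm 2** (Probe at $\mathbf x$, with size $b$ and $m$ groups)

*Step 1.* Let $\mathcal C=\{\mathbf x\}$. If $\mathcal N(\mathbf x)=\varnothing$, go to Step 4.

*Step 2.* For each $r\in\{1,2,4,\dots,2^{\lceil\log_2D\rceil}\}$, compute screening estimates with parameters $(r,b,m)$ for all neighbors. Add a neighbor with the smallest estimate to $\mathcal C$.

*Step 3.* If $b\ge D$, add to $\mathcal C$ a neighbor that minimizes $\bar G_{m\lfloor b/D\rfloor}$.

*Step 4.* Return a minimizer $\mathbf y$ of $\bar G_{mb}$ over $\mathcal C$, together with the *score* $S=\bar G_{mb}(\mathbf x)-\bar G_{mb}(\mathbf y)$.

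The score estimates $\Gamma(\mathbf x)$. The best balance between the number of moves and the effort per move is also unknown, so SHA tries several and selects by score. Ghadimi and Lan (2013) use a similar final selection in continuous optimization.

**Algorithm 3** (SHA)

*Step 0.* Given $\mathbf x_0$ and $\alpha\in(0,1)$, set $k=1$.

*Step 1.* Let $m_k=\lceil8\ln(4^{k+2}D/\alpha)\rceil$. All probes in this iteration use $m_k$ groups.

*Step 2.* For each $i=0,\dots,k$, perform a *run* of $2^{k-i}$ probes of size $2^i$. The first probe is at $\mathbf x_0$, and each later probe is at the solution returned by its predecessor. Let $\mathbf u_i$ be the solution at which a probe with the smallest score in this run was made.

*Step 3.* Probe each $\mathbf u_i$ with size $2^k$. Report as $\hat{\mathbf x}^*_k$ the $\mathbf u_i$ with the smallest new score. Increase $k$ by one and go to Step 1.

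Our main result follows. It is proved in Appendix A.

**Theorem 1.** *Apply SHA to a problem with finite $\Theta$.*

*(a) Under Assumption 1, the reported solutions satisfy (1).*

*(b) Suppose that Assumption 2 holds. For $\delta>0$, let*

$$H(\delta)=\begin{cases}\min\{1+q^2v/\delta^2,\ D(1+\sigma^2/\delta^2)\}&\text{if Assumption 3 holds,}\\ D(1+\sigma^2/\delta^2)&\text{otherwise,}\end{cases}$$

*and let $W=W(\delta)=(1+\Delta/\delta)H(\delta)$. With probability at least $1-\alpha$, simultaneously for all $\delta>0$, the solution $\hat{\mathbf x}_k^*$ is a $\delta$-local minimum at every iteration with $2^k\ge2^{17}W$. The first such iteration ends after at most*

$$C\,W\log(2D)\,\log(2W)\,\log(2DW/\alpha)$$

*replications, where $C$ is an absolute constant.*

Taking $\delta$ below the smallest positive value of $\Gamma$ turns part (b) into a bound on the effort after which every reported solution is an exact local minimum. The term $D(1+\sigma^2/\delta^2)$ is essentially the known neighbor-by-neighbor bound. The new term is $1+q^2v/\delta^2$. For $\delta\le\sigma$, it saves a factor of order $D\sigma^2/(q^2v)$ whenever that ratio is large.

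Small high-order interactions can be tolerated. Suppose that each function in Assumption 3 is only within $\eta$, uniformly, of a polynomial of degree at most $q$. The second-moment bound in Lemma 1 is unchanged. Since

$$\sum_j|\lambda_j|=\frac1r\sum_j\cot\frac{\theta_j}2\le\sum_{j=1}^r\frac{4}{\pi(2j-1)}\le2+\ln r,$$

the bias of $Z_d$ is at most $2\eta(3+\ln r)$. This adds at most $4\eta(3+\ln2q)$ to $\varepsilon(b)$ in Appendix A. Part (b) then holds with the conclusion $\Gamma(\hat{\mathbf x}^*_k)\le\delta+20\eta(3+\ln2q)$.

#### 3.1.1. The Local Optimality Stopping Test for SHA

Xu et al. (2011) stop AHA with a test of the following kind. A *$(\delta,\alpha)$-test at $\mathbf x$* accepts with probability at least $1-\alpha$ if $\mathbf x\in\mathcal M$, and rejects with probability at least $1-\alpha$ if $\Gamma(\mathbf x)\ge\delta$. Screening provides such a test when $q$ and $v$, or upper bounds on them, are known.

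**Proposition 1.** *Under Assumptions 2 and 3, there is a $(\delta,\alpha)$-test that uses at most $4(1+64q^2v/\delta^2)\lceil8\ln(2D/\alpha)\rceil$ replications.*

*Proof.* Take $r=q$, $b=1+\lfloor64q^2v/\delta^2\rfloor$, and $m=\lceil8\ln(2D/\alpha)\rceil$. By (3), with probability at least $1-\alpha$ every screening estimate has error less than $\delta/2$. Accept if all estimates exceed $-\delta/2$. □

### 3.2. Analysis of SHA vs. AHA

We consider AHA's sampling scheme and its stopping test separately. For a binary vector, $|\mathbf x|$ denotes the number of ones.

#### 3.2.1. Uniform Sampling

On $\Theta=\{0,1\}^D$, AHA's closed hyperbox always contains all of $\Theta$. The algorithm covered by Proposition 2 of Xu et al. (2011) then samples uniformly from $\Theta$.

Take $g(\mathbf x)=2\delta|\mathbf x|$ and $\mathbf x_0=\mathbf e_1$. The only $\delta$-local minimum is $\mathbf 0$, and AHA visits it within $n$ sampled solutions with probability at most $n2^{-D}$. Here $q=1$, $\Delta=2\delta$, and $v\le\sigma^2+4D\delta^2$. Under Assumption 2, SHA therefore needs only $\tilde O(D+\sigma^2/\delta^2)$ replications.

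#### 3.2.2. Testing Neighbors Directly

Suppose that outputs are independent and normal with variance $\sigma^2>0$. Let $P$ and $P'$ be the laws of the history of an adaptive procedure under mean functions $g$ and $g'$. If the procedure simulates $\mathbf x_1,\mathbf x_2,\dots$, the chain rule for relative entropy gives

$$\mathrm{KL}(P\|P')=\frac1{2\sigma^2}\,\mathrm E_P\sum_t\big(g(\mathbf x_t)-g'(\mathbf x_t)\big)^2. \tag{4}$$

For any event $E$, the inequalities of Pinsker and of Bretagnolle and Huber (Tsybakov 2009, §2.4) state that

$$|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P\|P')/2},\qquad P(E^c)+P'(E)\ge\tfrac12\exp\{-\mathrm{KL}(P\|P')\}. \tag{5}$$

**Lemma 2.** *Suppose that a procedure uses at most $N$ such replications and distinguishes $g_0$ from each of $g_1,\dots,g_K$, with both error probabilities at most $\alpha<1/4$. If $K^{-1}\sum_d(g_d-g_0)^2\le\rho$ at every solution it may simulate, then $N\ge2\sigma^2\rho^{-1}\ln(1/(4\alpha))$.*

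*Proof.* By (4), some $d$ has $\mathrm{KL}(P_0\|P_d)\le N\rho/(2\sigma^2)$. By (5), this divergence is at least $\ln(1/(4\alpha))$. □

Apply the lemma on $\{0,1\}^D$ with $g_0=0$ and $g_d(\mathbf x)=-2\delta x_d$. A $(\delta,\alpha)$-test at $\mathbf 0$ that simulates only $\mathbf 0$ and its neighbors has $\rho=4\delta^2/D$. It therefore needs at least $D\sigma^2\ln(1/(4\alpha))/(2\delta^2)$ replications. On the same problems, Proposition 1 needs $O((1+\sigma^2/\delta^2)\log(2D/\alpha))$.

## 4. Lower Bounds

We now consider procedures that may be randomized and may simulate any solutions adaptively.

### 4.1. Test Problems

For $\sigma,\Delta>0$, let $\mathcal F(D,q,\sigma,\Delta)$ be the class of problems with the following properties:

- $\Theta=\{0,1\}^D$, $\mathbf x_0=\mathbf 0$, and $g$ is a polynomial of degree at most $q$.
- Outputs are independent and normal with variance $\sigma^2$.
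- $g(\mathbf 0)-\min g\le\Delta$ and $\sum_dL_d^2\le\sigma^2$.

These problems satisfy Assumptions 1–3 with $v\le2\sigma^2$.

Our hard problems hide an improving neighbor among about $q^2$ others. The construction uses Chebyshev polynomials as in the approximation of Boolean functions by Nisan and Szegedy (1994).

**Lemma 3.** *Let $\nu$ and $K$ be positive integers with $K\le\nu^2$. There is a polynomial $\psi$ of degree $\nu-1$ with $\psi(0)=1$, and with $|\psi(t)|\le1$ and $t\psi(t)^2\le1$ for $0\le t\le K$.*

*The functions $\varphi_d(z)=z_d\,\psi(|z|-1)$ on $\{0,1\}^K$ have degree at most $\nu$ and satisfy*

$$|\varphi_d|\le1,\qquad \sum_{d=1}^K\varphi_d^2\le2,\qquad \varphi_d(z)=\mathbf 1\{z=\mathbf e_d\}\ \text{ if }|z|\le1 .$$

*Proof.* Let $\psi(t)=U_{\nu-1}(1-t/K)/\nu$, where $U_{\nu-1}(\cos\theta)=\sin(\nu\theta)/\sin\theta$. Then $\psi(0)=1$ and $|\psi|\le1$ on $[0,K]$.

If $\cos\theta=1-t/K$ with $0<t\le K$, then $\sin^2\theta\ge t/K$. Hence $t\psi(t)^2\le K/\nu^2\le1$.

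For $z\ne\mathbf 0$, put $t=|z|-1$. Then $\sum_d\varphi_d(z)^2=(t+1)\psi(t)^2\le2$. The other claims are immediate. □

### 4.2. Results

**Theorem 2.** *Let $2\le q\le D$. Consider procedures that use at most $N$ replications and may know all parameters of $\mathcal F=\mathcal F(D,q,\sigma,\Delta)$.*

*(a) Let $\kappa=\min\{q^2,D\}$, $\alpha<1/4$, and $0<\delta\le\min\{\Delta/2,\ \sigma/(10\kappa^{3/2})\}$. Suppose that a procedure is a $(\delta,\alpha)$-test at $\mathbf 0$ throughout $\mathcal F$, or that it returns a $\delta$-local minimum with probability at least $1-\alpha$ throughout $\mathcal F$. Then*

$$N\ge\frac{\kappa\sigma^2}{16\delta^2}\ln\frac1{4\alpha}.$$

*(b) Let $\delta>0$ and $\ell=\lceil2\log_2(q\sigma\Delta/\delta^2)\rceil$. Suppose that*

$$4\ell\le q\le\Delta/\delta,\qquad 16q^3\delta\Delta\le\sigma^2,\qquad D\ge q^2\Delta/\delta. \tag{6}$$

*If a procedure returns a $\delta$-local minimum with probability at least $1/2$ throughout $\mathcal F$, then, for an absolute constant $c>0$,*

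$$N\ge c\,\frac{q^2\sigma^2\Delta}{\ell\,\delta^3}.$$

*Proof of (a).* Let $z$ be the first $\kappa$ coordinates; the other coordinates will not affect the objective. Use Lemma 3 with $\nu=q$ and $K=\kappa$, and put

$$g_0=2\delta\Big[4\binom{|z|}2+|z|\Big],\qquad g_d=g_0-4\delta\varphi_d(z),\quad d=1,\dots,\kappa.$$

If $|z|\ge2$, changing a one in $z$ to zero lowers each of these functions by at least $2\delta(5-4)=2\delta$. On $|z|\le1$, each function equals $2\delta|z|$, except that $g_d(\mathbf e_d)=-2\delta$.

It follows that the $\delta$-local minima of $g_0$ have $z=\mathbf 0$, and those of $g_d$ have $z=\mathbf e_d$. Also, $\Gamma(\mathbf 0)$ equals $0$ for $g_0$ and $2\delta$ for $g_d$. Either kind of procedure therefore distinguishes $g_0$ from each $g_d$.

The initial gaps are at most $2\delta$. Each of the $\kappa$ active coordinates has $L_i\le2\delta(4\kappa+1)\le10\kappa\delta$, so all these problems belong to $\mathcal F$. Lemma 2 with $\rho=32\delta^2/\kappa$ completes the proof. □

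Part (b) is proved in Appendix B.

By part (a), the test of Proposition 1 is optimal on $\mathcal F$ up to an absolute constant when $2\le q\le\sqrt D$, $\alpha\le1/(4D)$, and $\delta$ is in the stated range. For $q\ge\sqrt D$, part (a) shows that the factor $D$ cannot be avoided.

Under (6), Theorems 1(b) and 2(b) together determine the worst-case effort on $\mathcal F$, at constant confidence, as

$$\tilde\Theta\big(q^2\sigma^2\Delta/\delta^3\big).$$

For fixed $\sigma$ and $\Delta$ and small $\delta$, condition (6) allows all $q$ from a constant multiple of $\log(1/\delta)$ to a constant multiple of $\delta^{-1/3}$, provided that $D\ge q^2\Delta/\delta$.

## 5. Conclusion

SHA retains the almost sure local convergence of AHA and adds a finite-sample guarantee. On a hyperbox with independent sub-Gaussian replications, the effort per move is governed by the square of the interaction order, which SHA does not need to know. Under (6), no algorithm improves on the total effort by more than logarithmic factors.

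Several questions remain open. We have not shown that the factor $\Delta/\delta$ is necessary outside (6), in particular for constant $q$, or that all the logarithmic factors are needed. Under general constraints the screening points may be infeasible, and our bound then keeps the factor $D$. Finally, we have not optimized the constants or carried out numerical experiments, so we make no claim about performance at small budgets.

## Appendix A. Proof of Theorem 1

**Part (a).** If $g$ is constant, then $\mathcal M=\Theta$. Otherwise let $\gamma$ be the smallest positive difference between two values of $g$. Since $\Theta$ is finite, w.p.1 there is an $n_1\ge1$ such that $|\bar G_n(\mathbf x)-g(\mathbf x)|<\gamma/4$ for all $\mathbf x$ and all $n\ge n_1$.

Consider a probe at $\mathbf x$ with $\lfloor b/D\rfloor\ge n_1$. If $\mathbf x$ has neighbors, Step 3 of Algorithm 2 adds one with the smallest value of $g$. Step 4 returns a minimizer of $g$ over $\mathcal C$. Whatever happens in Step 2, we conclude that:

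- if $\mathbf x\notin\mathcal M$, then $g(\mathbf y)<g(\mathbf x)$ and $S>\gamma/2$;
- if $\mathbf x\in\mathcal M$, then $S<\gamma/2$.

For all large $k$, the run $i=\lceil k/2\rceil$ has $\lfloor2^i/D\rfloor\ge n_1$ and contains at least $|\Theta|$ probes. The objective decreases strictly until the run reaches $\mathcal M$, so some probe is made at a local minimum. The scores then force $\mathbf u_i\in\mathcal M$. The probes in Step 3 of Algorithm 3 have size $2^k\ge2^i$, so their scores force $\hat{\mathbf x}_k^*\in\mathcal M$.

**Part (b).** *Effort.* Let $J=1+\lceil\log_2D\rceil$. A probe costs at most

$$4Jmb+2mb+(J+2)mb\le9Jmb$$

replications. Iteration $k$ therefore costs at most $18(k+1)Jm_k2^k$, and the first $k$ iterations cost at most $36(k+1)Jm_k2^k$. Substituting $k=\lceil\log_2(2^{17}W)\rceil$ gives the stated effort.

*A high-probability event.* Iteration $k$ contains $2^{k+1}+k\le2^{k+2}$ probes. If Assumption 3 holds, let $r^*$ be the smallest power of two that is at least $q$. Then $r^*<2q$, and every probe at a solution with neighbors uses this order.

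Screening uses new replications, so (3) applies conditionally on the past. Hence, in iteration $k$, every screening estimate of order $r^*$ has error at most $8q\sqrt{v/b}$, except with probability at most

$$2^{k+2}\cdot2D\exp(-m_k/8)\le\alpha2^{-k-1}.$$

Next, list solutions in the order in which their stored sequences are first consulted. The identity of each new solution is determined before any of its sequence is seen. Conditionally on that history, its sequence is therefore independent and identically distributed as in Assumption 2.

At most $(2D+1)2^{k+3}\le3D2^{k+3}$ solutions are listed by the end of iteration $k$. For each position in the list and each $b'\in\{1,\dots,2^k\}$, the corresponding solution $\mathbf x$ satisfies

$$|\bar G_{m_kb'}(\mathbf x)-g(\mathbf x)|\le\sigma/\sqrt{b'}$$

except with probability at most $2\exp(-m_k/2)$. These failure probabilities sum to at most

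$$3\cdot4^{k+2}D\exp(-m_k/2)\le\frac{3\alpha}{(4^{k+2}D)^3}\le\alpha2^{-k-1}.$$

Summing over $k\ge1$, all these error bounds hold together with probability at least $1-\alpha$. We work on this event, which does not depend on $\delta$.

*One probe.* Define

$$\varepsilon(b)=\min\big\{18q\sqrt{v/b},\ 5\sigma\sqrt{D/b}\big\}.$$

Here the first term is replaced by $\infty$ if Assumption 3 fails, and the second is replaced by $\infty$ if $b<D$. The function $\varepsilon$ is nonincreasing.

Under Assumption 3, the nominee of order $r^*$ is within $16q\sqrt{v/b}$ of the best neighbor in objective value. If $b\ge D$, then $\lfloor b/D\rfloor\ge b/(2D)$, so the nominee of Step 3 is within $3\sigma\sqrt{D/b}$ of it. Because $\mathbf x\in\mathcal C\subseteq\mathcal N(\mathbf x)\cup\{\mathbf x\}$, the quantity $g(\mathbf x)-\min_{\mathcal C}g$ is at most $\Gamma(\mathbf x)$ and falls short of it by no more than either applicable amount.

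The comparisons in Step 4 add an error of at most $2\sigma/\sqrt b$. Every probe therefore satisfies

$$|S-\Gamma(\mathbf x)|\le\varepsilon(b),\qquad g(\mathbf y)\le g(\mathbf x)-\Gamma(\mathbf x)+\varepsilon(b). \tag{7}$$

*One iteration.* Fix $\delta>0$ and $k$ with $2^k\ge2^{17}W$. Let $b=2^i$ be the smallest power of two that is at least $180^2H(\delta)$. Whichever term attains $H(\delta)$, we have $\varepsilon(b)\le\delta/10$.

Since $b<2^{16}H(\delta)$, we also have $R:=2^k/b\ge2(1+\Delta/\delta)$. Thus run $i$ is performed in iteration $k$, and it has $R$ probes.

Let $\mathbf y_1=\mathbf x_0,\mathbf y_2,\dots,\mathbf y_{R+1}$ be its successive solutions. Summing the second inequality in (7) gives

$$\sum_{t=1}^R\Gamma(\mathbf y_t)\le g(\mathbf x_0)-g(\mathbf y_{R+1})+R\varepsilon(b)\le\Delta+R\varepsilon(b).$$

Some probed solution therefore has $\Gamma\le\Delta/R+\varepsilon(b)$. By the first inequality in (7), selecting $\mathbf u_i$ loses at most $2\varepsilon(b)$. Selecting $\hat{\mathbf x}^*_k$ loses at most a further $2\varepsilon(2^k)\le2\varepsilon(b)$. Hence

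$$\Gamma(\hat{\mathbf x}^*_k)\le\Delta/R+5\varepsilon(b)\le\delta.\qquad\square$$

## Appendix B. Proof of Theorem 2(b)

We link many hidden neighbors in a chain, so that each must be found before the next becomes visible. Chains of this general kind underlie lower bounds in continuous nonconvex optimization (Carmon et al. 2020, Arjevani et al. 2023). Here the chain must also have low degree and no unintended local minima.

**Construction.** Condition (6) gives $\sigma/\delta\ge4q^2$ and $q\sigma\Delta/\delta^2\ge4q^4\ge64$. Thus $\ell\ge12$ and $q\ge48$. Put

$$\nu=\lfloor q/4\rfloor,\qquad K=\nu^2,\qquad \mu=2(\ell+2),\qquad R=\Big\lfloor\frac\Delta{\mu\delta}\Big\rfloor,\qquad n=\Big\lfloor\frac{K\sigma^2}{6000\,\delta^2}\Big\rfloor .$$

Then $\mu\le q$, $R\ge1$, and $n\ge1$. The definition of $\ell$ gives

$$R^2n2^{-\ell}\le1/16. \tag{8}$$

Take $\psi$ and $\varphi_d$ from Lemma 3, and define the penalty

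$$\beta(t)=t+2\mu\big[t-1+(1-t)\psi(t)^4\big].$$

We have $\beta(0)=0$ and $\beta(1)=1$. For $1\le t\le K$, the term $(1-t)\psi(t)^4$ lies in $[-1/4,0]$, because $\psi(t)^4\le t^{-2}$. Hence

$$\mu+1\le\beta(t+1)-\beta(t)\le3\mu+1\qquad(1\le t<K). \tag{9}$$

There are $R$ stages. Stage $i$ has variables $z^i\in\{0,1\}^K$ and $w^i\in\{0,1\}^\ell$. This uses $R(K+\ell)\le q^2\Delta/\delta\le D$ coordinates, and the rest do not affect the objective.

Stage $i$ also has a hidden index $d_i\in\{1,\dots,K\}$ and a hidden key $a_i\in\{0,1\}^\ell$. Let $\mathrm{pre}(w,a)$ be the length of the longest common prefix of $w$ and $a$. Put $\chi_0=1$ and $\chi_i=\mathbf 1\{w^i=a_i\}$. Define the reward $F_i$ of stage $i$ and the objective by

$$F_i=\chi_{i-1}\,\varphi_{d_i}(z^i)\,\big(2+\mathrm{pre}(w^i,a_i)\big),\qquad g=2\delta\sum_{i=1}^R\big[\beta(|z^i|)-F_i\big].$$

**The problem belongs to $\mathcal F$.** The penalty has degree at most $4\nu\le q$. Each reward has degree at most $2\ell+\nu\le q$, since any function of $\ell$ bits has degree at most $\ell$.

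We have $g(\mathbf 0)=0$, $\beta\ge0$ on $\{0,\dots,K\}$, and $|F_i|\le\mu/2$. Thus $\min g\ge-\delta R\mu\ge-\Delta$.

Flipping a bit of $z^i$ changes $g$ by at most $2\delta(4\mu+1)\le10\delta\mu$. Flipping a bit of $w^i$ affects only $F_i$ and $F_{i+1}$, and changes $g$ by at most $2\delta\mu$. Since $K+\ell\le q^2/8$,

$$\sum_dL_d^2\le100R(K+\ell)\delta^2\mu^2\le100\,\delta\Delta\,\mu(K+\ell)\le16q^3\delta\Delta\le\sigma^2 .$$

**Every $\delta$-local minimum has $w^R=a_R$.** If $|z^i|\ge2$, changing a one in $z^i$ to zero lowers its penalty by at least $\mu+1$, by (9). It changes $F_i$ by at most $\mu$, so $g$ falls by at least $2\delta$.

At a $\delta$-local minimum we therefore have $|z^i|\le1$ for all $i$, and every $\varphi_{d_i}(z^i)$ is 0 or 1. Suppose that some stage has $(z^i,w^i)\ne(\mathbf e_{d_i},a_i)$, and take the first such stage. Then $\chi_{i-1}=1$, and one of the following moves lowers $g$ by at least $2\delta$.

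- If $z^i=\mathbf e_d$ with $d\ne d_i$, change $z^i$ to $\mathbf 0$.
- If $z^i=\mathbf 0$, change it to $\mathbf e_{d_i}$. The penalty rises by 1 and the reward rises by at least 2.
- If $z^i=\mathbf e_{d_i}$, correct the first wrong bit of $w^i$. Then $F_i$ rises by at least 1. If $i<R$, then $F_{i+1}$ was zero and remains nonnegative.

This contradiction proves the claim.

**A modified experiment.** Choose all $d_i$ and $a_i$ independently and uniformly. Call each simulated solution a *query*, and suppose that $N+1\le Rn/2$. We may assume that the procedure makes exactly $N$ queries. Treat its output as query $N+1$, repeated forever afterward. Also add a dummy query at time $0$, whose answer is ignored.

Let $g^{[j]}$ be $g$ with the rewards of stages after $j$ deleted. The modified experiment keeps a *level* $j$, initially 1, and we put $\tau_0=0$. If query $t\ge1$ has $w^j=a_j$ at the current level $j\le R$, set $\tau_j=t$ and increase the level by one. Each query is then answered using $g^{[j]}$ at the updated level, plus normal noise. A time $\tau_j$ that is never set equals $\infty$.

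Call query $t\ge1$ *lucky* if it has $w^i=a_i$ for some $i$ larger than the level before the update. At a query that is not lucky, every deleted reward is zero. With common random numbers, the real and modified experiments therefore agree until the first lucky query.

In the modified experiment, the history at level $j$ depends only on the hidden parameters of stages $1,\dots,j$. The later keys remain uniform given that history. By (8), the probability of a lucky query among the first $N+1$ is at most

$$(N+1)R2^{-\ell}\le1/32. \tag{10}$$

**Each stage is usually long.** Call stage $j$ *short* if $\tau_{j-1}<\infty$ and $\tau_j\le\tau_{j-1}+n$. On $\{\tau_{j-1}<\infty\}$, condition on the parameters of earlier stages and on the history through the choice of query $\tau_{j-1}$, before its answer. The pair $(d_j,a_j)$ is still uniform.

Consider this pair together with the next $n$ answers and the $n$ queries that follow them. Let $P$ be their joint law when all $n$ answers use $g^{[j]}$. Let $Q$ be their joint law when all $n$ answers use $g^{[j-1]}$. Let $E$ be the event that one of these $n$ queries has $w^j=a_j$.

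The experiment defining $P$ agrees with the modified experiment until the first such query. Thus $P(E)$ is the conditional probability that stage $j$ is short.

Under $Q$, the queries are independent of $(d_j,a_j)$, so $Q(E)\le n2^{-\ell}\le1/16$. For any fixed $w$, we have $\Pr\{\mathrm{pre}(w,a_j)\ge t\}\le2^{-t}$. The prefix length therefore has mean at most 1 and second moment at most 3. By Lemma 3, at any fixed query,

$$\mathrm E[F_j^2]\le\frac2K\,(4+4+3)=\frac{22}K .$$

Averaging (4) over $(d_j,a_j)$ gives

$$\mathrm{KL}(Q\|P)\le n\cdot\frac{4\delta^2}{2\sigma^2}\cdot\frac{22}K\le\frac{44}{6000}<\frac1{128}.$$

By Pinsker's inequality in (5), $P(E)\le1/16+1/16=1/8$.

**Conclusion of the proof.** The expected number of short stages is at most $R/8$. If $\tau_R\le N+1\le Rn/2$, then more than $R/2$ stages are short. Markov's inequality gives

$$\Pr\{\tau_R\le N+1\}\le1/4.$$

If none of the first $N+1$ queries is lucky and the output has $w^R=a_R$, then $\tau_R\le N+1$. By (10), the success probability in the real experiment, averaged over the hidden parameters, is at most $1/4+1/32<1/2$.

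A procedure that succeeds with probability at least $1/2$ throughout $\mathcal F$ must therefore have $N>Rn/2-1$. Finally, $R\ge\Delta/(6\ell\delta)$, $K\ge q^2/64$, and $n\ge K\sigma^2/(12000\,\delta^2)\ge4$. Hence

$$N\ge Rn/4\ge c\,\frac{q^2\sigma^2\Delta}{\ell\,\delta^3}.\qquad\square$$
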